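# A Short Proof of Prékopa's Bounds on Expectations Using Multivariate Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a random vector take its values in a finite rectangular grid with at least $m+1$ points in each direction, and let its moments of total order at most $m$ be known. Prékopa showed that if the divided differences of total order $m+1$ of a function $f$ are nonnegative, then the Lagrange polynomial on the simplex of points at the lowest corner of the grid lies below $f$ on the grid. This gives a dual feasible basis of the discrete moment problem and a lower bound for the expectation of $f$. We prove this theorem, for every dimension and every $m$, without a remainder formula. One short induction, based on the recursion that defines divided differences, yields the basis, the interpolation property and the inequality.

**Key words:** discrete moment problem, dual feasible basis, divided differences, higher order convexity.

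## 1 Introduction

A few moments of a random vector seldom determine the expectation of a function of it, but they confine that expectation to an interval. If the possible values form a known finite set, the endpoints of the interval are optimum values of linear programs, and every dual feasible basis supplies a bound. Prékopa (1990) described these bases in one dimension for higher order convex functions.

This paper concerns the multivariate result of Prékopa (1993): Theorem 5.1 of that report, whose bivariate case is its Theorem 4.1. We also treat the counterparts for the opposite corner of the grid, Theorems 5.2 and 4.2. A journal version appeared as Prékopa (1998). Our numbering and our comments on the text refer to the report only.

The proofs known to us rest on an explicit remainder. Prékopa writes the interpolation error as a sum of divided differences in which fixed nodes and running variables both occur. He verifies this identity by induction on the dimension and then inspects the sign of each term, with a convention for variables that coincide with nodes. Mádi-Nagy and Prékopa (2004) use a more general remainder formula for problems in which further marginal moments are known.

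We never compute the error. Instead we show that all of its divided differences of total order at most $m+1$ on consecutive points are nonnegative, by moving the points toward the corner one step at a time. Order zero is the required inequality. No induction on the dimension is needed, and coinciding points never arise. The same lemma gives the interpolation property and the nonsingularity of the basis, so these need no separate argument.

The model for the proof is a familiar argument from calculus. If a function and its derivatives up to order $m$ vanish at $0$, and the next derivative is nonnegative, then each lower derivative in turn is increasing, hence nonnegative, to the right of $0$. The other ingredients are classical too. Newton interpolation on triangular parts of a grid goes back to Biermann (1903); see Gasca and Sauer (2000) and Dyn and Floater (2014). Multivariate convexity in terms of divided differences is due to Popoviciu (1944); see also Komisarski and Rajba (2024). Our contribution is the proof, while the bounds are Prékopa's.

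Let $\boldsymbol\xi=(\xi_1,\dots,\xi_s)$ take its values in $\mathbf Z=Z_1\times\dots\times Z_s$, where $Z_j=\{z_{j0}<\dots<z_{jn_j}\}$. We use vectors of nonnegative integers as subscripts and compare them componentwise. We write $n=(n_1,\dots,n_s)$, $|k|=k_1+\dots+k_s$, and $e_j$ for the $j$th unit vector. The points of $\mathbf Z$ are
$$\mathbf z_k=(z_{1k_1},\dots,z_{sk_s}),\qquad 0\le k\le n .$$
Put $x^\alpha=x_1^{\alpha_1}\cdots x_s^{\alpha_s}$, and suppose that $\mu_\alpha=E[\boldsymbol\xi^\alpha]$ is known for $|\alpha|\le m$. The best bounds for $E[f(\boldsymbol\xi)]$ are the optimum values of
$$
\begin{aligned}
&\min(\max)\ \sum_{0\le k\le n} f(\mathbf z_k)\,p_k\\
&\text{subject to}\\
&\qquad \sum_{0\le k\le n}\mathbf z_k^{\alpha}\,p_k=\mu_\alpha,\qquad |\alpha|\le m,\\
&\qquad p_k\ge0,\qquad 0\le k\le n .
\end{aligned}\tag{1.1}
$$
We assume that $n_j\ge m$ for every $j$. This is implicit in Prékopa's theorem, since otherwise the rows of (1.1) are linearly dependent.

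Let $\mathbf a_k=(\mathbf z_k^\alpha)_{|\alpha|\le m}$ be the column of $p_k$. A *basis* is a nonsingular square matrix $B$ made of such columns, and $\mathbf f_B$ denotes the vector of the corresponding values of $f$. The equation
$$\mathbf y^TB=\mathbf f_B^T\tag{1.2}$$
says that the polynomial $L(x)=\sum_{|\alpha|\le m}y_\alpha x^\alpha$ agrees with $f$ at the points belonging to $B$. The basis is *dual feasible* in the minimization (maximization) problem if this polynomial satisfies $f\ge L$ ($f\le L$) on $\mathbf Z$. It is *primal feasible* if $B^{-1}\boldsymbol\mu\ge\mathbf 0$, where $\boldsymbol\mu=(\mu_\alpha)_{|\alpha|\le m}$.

## 2 Divided Differences on Consecutive Points

Nothing in this section requires $n_j\ge m$.

Univariate divided differences at distinct points are defined by $[t_0;\varphi]=\varphi(t_0)$ and
$$[t_0,\dots,t_r;\varphi]=\frac{[t_1,\dots,t_r;\varphi]-[t_0,\dots,t_{r-1};\varphi]}{t_r-t_0}.\tag{2.1}$$
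This is a linear combination of $\varphi(t_0),\dots,\varphi(t_r)$. If $\varphi$ is a polynomial of degree at most $r$, it equals the coefficient of $t^r$ in $\varphi$ (see, e.g., Jordan (1947)).

For $0\le u\le v\le n$, let $[u,v;f]$ be the number obtained from $f$ by taking, in each variable $x_j$, the divided difference at the consecutive points $z_{ju_j},\dots,z_{jv_j}$. Its *order* is $v-u$ and its *total order* is $|v-u|$. In particular, $[k,k;f]=f(\mathbf z_k)$. Operations in different variables commute, and on a product of univariate functions they act factor by factor.

If $u_j>0$, then (2.1) in the $j$th variable can be rearranged as
$$[u,v;f]=[u-e_j,v-e_j;f]+(z_{jv_j}-z_{j,u_j-1})\,[u-e_j,v;f].\tag{2.2}$$
The coefficient of the last divided difference is positive.

For $0\le i\le n$, the Newton polynomials
$$N_i(x)=\prod_{j=1}^s\ \prod_{h=0}^{i_j-1}(x_j-z_{jh}),$$
where empty products equal $1$, satisfy
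$$[u,v;N_i]=0\quad\text{if } |v-u|>|i|,\qquad\qquad
[0,v;N_i]=\begin{cases}1,& v=i,\\ 0,& v\ne i.\end{cases}\tag{2.3}$$
Indeed, the $j$th factor of $N_i$ is monic of degree $i_j$. Its divided differences of order $i_j$ are therefore $1$, and those of higher order are $0$. Moreover, it vanishes at all of $z_{j0},\dots,z_{jv_j}$ if $v_j<i_j$. These facts give both formulas.

**Lemma 2.1** *Let $g$ be a real function on $\mathbf Z$ such that*

(i) *$[0,v;g]=0$ whenever $|v|\le m$;*

(ii) *$[u,v;g]\ge0$ whenever $|v-u|=m+1$.*

*Then $[u,v;g]\ge0$ whenever $|v-u|\le m+1$. In particular, $g\ge0$ on $\mathbf Z$.*

**Proof.** We use induction on $|u|$. By (ii) we may assume that $|v-u|\le m$. If $u=0$, then (i) applies. Otherwise choose $j$ with $u_j>0$. Both divided differences on the right of (2.2), written for $g$, start at $u-e_j$ and have total order at most $m+1$. They are nonnegative by the induction hypothesis, and hence so is $[u,v;g]$. The last assertion is the case $u=v$. $\square$

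## 3 Bounds Based on Moments of Total Order at Most $m$

The first theorem is Theorem 5.1 of Prékopa (1993). Its sign condition is imposed here only on consecutive points.

**Theorem 3.1** *Let $n_j\ge m$ for all $j$. Put $I=\{i\ge0 : |i|\le m\}$, and for a real function $f$ on $\mathbf Z$ define*
$$L_I(x)=\sum_{i\in I}[0,i;f]\,N_i(x).\tag{3.1}$$

(a) *The columns $\mathbf a_i$, $i\in I$, form a basis $B$ of problem (1.1).*

(b) *$L_I$ is the only polynomial of total degree at most $m$ that agrees with $f$ at the points $\mathbf z_i$, $i\in I$.*

(c) *If $[u,v;f]\ge0$ whenever $|v-u|=m+1$, then*
$$f\ge L_I\ \text{ on }\mathbf Z,\qquad\qquad E[f(\boldsymbol\xi)]\ge E[L_I(\boldsymbol\xi)].\tag{3.2}$$
*Thus $B$ is dual feasible in the minimization problem. The bound for the expectation is sharp if $B$ is primal feasible as well.*

(d) *If these divided differences are all nonpositive, then the conclusions of (c) hold with (3.2) reversed and with maximization in place of minimization.*

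**Proof.** Put $g=f-L_I$. By (2.3), whatever the function $f$,
$$[0,v;g]=0\quad\text{for }|v|\le m,\qquad\qquad [u,v;g]=[u,v;f]\quad\text{for }|v-u|=m+1.\tag{3.3}$$

*Proof of (a) and (b).* Let $k\in I$. The smaller grid $\{\mathbf z_i: i\le k\}$ carries no divided difference of total order $m+1$. On that grid Lemma 2.1 therefore applies to both $g$ and $-g$, and so $g(\mathbf z_k)=0$. Hence $L_I$, which has total degree at most $m$, interpolates $f$, and (1.2) is solvable for every right-hand side. The matrix $B$ is square, because its rows and its columns are both indexed by $I$. It follows that $B$ is nonsingular and the interpolating polynomial is unique.

*Proof of (c) and (d).* Under the assumption of (c), relations (3.3) and Lemma 2.1 give $g\ge0$ on $\mathbf Z$, which yields (3.2). If $B$ is primal feasible, then $B^{-1}\boldsymbol\mu$ is a probability distribution with the prescribed moments. It is concentrated on points where $f=L_I$, so it attains the bound. Applying (c) to $-f$ gives (d). $\square$

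**Remark.** If $Z_j=\{0,\dots,n_j\}$ for all $j$, then the bound in (3.2) can be expressed by the binomial moments $S_i=E\big[\binom{\xi_1}{i_1}\cdots\binom{\xi_s}{i_s}\big]$:
$$E[f(\boldsymbol\xi)]\ge\sum_{|i|\le m}i_1!\cdots i_s!\,[0,i;f]\,S_i .\tag{3.4}$$

The bound at the opposite corner follows by reflection.

**Theorem 3.2** *Let $n_j\ge m$ for all $j$, let $I$ be as above, and put*
$$L^*(x)=\sum_{i\in I}[n-i,n;f]\prod_{j=1}^s\ \prod_{h=0}^{i_j-1}(x_j-z_{j,n_j-h}).$$

(a) *The columns $\mathbf a_{n-i}$, $i\in I$, form a basis $B^*$ of problem (1.1).*

(b) *$L^*$ is the only polynomial of total degree at most $m$ that agrees with $f$ at the points $\mathbf z_{n-i}$, $i\in I$.*

(c) *If $[u,v;f]\ge0$ whenever $|v-u|=m+1$, then*
$$(-1)^{m+1}(f-L^*)\ge0\ \text{ on }\mathbf Z.\tag{3.5}$$
*Thus for even (odd) $m+1$ the basis $B^*$ is dual feasible in the minimization (maximization) problem, and $E[L^*(\boldsymbol\xi)]$ is a lower (upper) bound for $E[f(\boldsymbol\xi)]$. The bound is sharp if $B^*$ is primal feasible as well.*

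(d) *If these divided differences are all nonpositive, then the conclusions of (c) hold with (3.5) reversed and the two parities exchanged.*

**Proof.** Consider the grid with points $\mathbf z'_k=-\mathbf z_{n-k}$ and, on it, the function $f'(x)=f(-x)$. By (2.1),
$$[u,v;f']=(-1)^{|v-u|}\,[n-v,n-u;f].$$
Hence the polynomial (3.1) of $f'$ is $L^*(-x)$. The matrix $B$ of the new grid differs from $B^*$ only in the signs of some rows. Theorem 3.1, applied to $(-1)^{m+1}f'$, now gives all the assertions. $\square$

**Remark.** Two points in Prékopa (1993) need correction as printed. First, the parities in (3.5) agree with Theorem 4.2 of the report, but they are interchanged in its Theorem 5.2. Second, its general remainder formula (5.4), unlike the bivariate formula (4.4), has running variables in too few terms. For $s=2$, $m=1$, $Z_1=Z_2=\{0,1,2\}$ and $f=x_1^2x_2$, it makes the sum of the polynomial and the remainder equal to $x_1x_2$. The proof above does not depend on either formula.

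## 4 A Numerical Example

Let $s=2$, $m=2$, $Z_1=Z_2=\{0,1,2\}$ and $f(x)=2^{x_1}3^{x_2}$. All divided differences
$$[u,v;f]=\frac{2^{u_1}\,3^{u_2}\,2^{v_2-u_2}}{(v_1-u_1)!\,(v_2-u_2)!}$$
are positive, and
$$L_I(x)=1+x_1+2x_2+\binom{x_1}{2}+2x_1x_2+4\binom{x_2}{2}.$$

We follow the induction of Lemma 2.1 for $g=f-L_I$ at the point $(2,1)$, abbreviating the vector $(u_1,u_2)$ to $u_1u_2$. Each use of (2.2) below also produces a term supported on points of $I$, where $g$ vanishes. Omitting these terms, we obtain
$$g(2,1)=[21,21;g]=[11,21;g]=2\,[01,21;g]=2\,[00,21;g]=2\,[00,21;f]=2 .$$
This agrees with $f(2,1)=12$ and $L_I(2,1)=10$.

Suppose that the given moments are those of the uniform distribution on $\mathbf Z$, so that $S_{10}=S_{01}=S_{11}=1$ and $S_{20}=S_{02}=1/3$. Then (3.4) gives
$$E[f(\boldsymbol\xi)]\ge 23/3\approx7.67$$
for every distribution on $\mathbf Z$ with these moments. For the uniform distribution itself the expectation is $91/9\approx10.11$.
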